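# Strong Mixing versus τ-Mixing with an Application to Machine Learning Time Series Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle inequalities for the sparse-group LASSO in time series regressions assume polynomially decreasing $\tau$-mixing coefficients, a condition presented as weaker than strong mixing. This paper asks how fast the strong mixing coefficients $\alpha_k$ must decrease for the condition to hold. We show that a rate for $\alpha_k$ guarantees $\tau$-mixing if and only if it is faster than every geometric rate along a subsequence. We then find the exact conversion between the two rates. If $\alpha_k\le\exp(-k^\gamma)$ with $\gamma>1$, the worst-case $\tau$-mixing coefficient is of order $k^{1-\gamma}$, up to constants for series with eight values and up to one logarithm for real-valued series. In particular, even bounded data with $\alpha_k\le\exp(-k^2)$ may violate the assumptions of the oracle inequalities.

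## 1 Introduction

Every theory of regularized time series regressions starts from a measure of dependence. The traditional choice in econometrics is the strong, or $\alpha$-, mixing coefficient; see Bradley (2005) for a survey. It excludes some simple autoregressions, as Andrews (1984) showed. The $\tau$-mixing coefficients of Dedecker and Prieur (2004, 2005) accommodate such examples, and they support sharp concentration inequalities; see, e.g., Merlevède, Peligrad, and Rio (2011).

Babii, Ghysels, and Striaukas (2022), henceforth BGS, build their analysis of the sparse-group LASSO for mixed frequency data on these coefficients. Their Assumption 3.1 requires $\tau_k\lesssim k^{-a}$ for the regression scores, with an exponent $a>1$ that enters their convergence rates. They state that $\alpha$-mixing processes are covered, and they display an inequality that bounds $\tau_k$ by a power of $\alpha_k$. The same inclusion is stated in Babii, Ghysels, and Striaukas (2024).

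The lemma cited for this inequality concerns a single real random variable. The coefficient $\tau_k$ in BGS involves vectors of future observations of unbounded length, and strong mixing is known to give poor couplings in high dimension; see Dehling (1983). On the other hand, $\tau_k$ measures only the *average* coupling error per observation of a scalar stationary series, so these negative results do not settle the matter. This leads to our question. Which $\alpha$-mixing rates imply $\tau$-mixing, and which imply $\tau_k\lesssim k^{-a}$?

We give two answers. First, no geometric rate implies $\tau$-mixing, even for bounded Markov chains, while every faster rate does. Second, the rate $\alpha_k\le\exp(-k^\gamma)$ yields $\tau_k$ of order $k^{1-\gamma}$ and no better. The quantity that controls $\tau_k$ is therefore $k/\log(1/\alpha_k)$, and not a power of $\alpha_k$.

The closest earlier work is on the positive side. Martin (1974) proved that finite-valued series with superexponential $\alpha$-mixing are isomorphic to Bernoulli shifts; see Bradley (2005), Section 2.7, for this and a related result of Strittmatter. Our upper bound is a quantitative result in the same spirit, and it uses the block coupling of Berkes and Philipp (1979) and Bradley (1983). The main contribution is the pair of lower bounds, which to our knowledge are new. They show that this simple coupling is essentially optimal. The second lower bound borrows two tools from computer science: the inner product extractor of Chor and Goldreich (1988) and the tree codes of Schulman (1996).

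Section 2 defines the dependence coefficients. Section 3 states the results and applies them to high-dimensional regressions. Section 4 concludes. All proofs are in the Appendix.

**Notation:** We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $[p]=\{1,\dots,p\}$. The $\ell_1$ norm of a vector is $|\cdot|_1$, and the cardinality of a set $A$ is $|A|$. For $A\subset\mathbf Z$, put $\xi_A=(\xi_t)_{t\in A}$. Intervals of dates or positions consist of integers. The field with two elements is $\mathbf F_2$, and logarithms are natural. The relation $\lesssim$ hides a constant that does not depend on the lag $k$.

## 2 Measures of time series dependence

Let $(\xi_t)_{t\in\mathbf Z}$ be a strictly stationary, integrable, real-valued series. Put $\mathcal M_0=\sigma(\xi_t:t\le0)$ and $\mathcal N_k=\sigma(\xi_t:t\ge k)$. The strong mixing and maximal correlation coefficients are
$$
\alpha_k=\sup_{E\in\mathcal M_0,\,E'\in\mathcal N_k}|\Pr(E\cap E')-\Pr(E)\Pr(E')|,\qquad
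\rho_k=\sup_{f\in L_2(\mathcal M_0),\,g\in L_2(\mathcal N_k)}|\mathrm{Corr}(f,g)|.
$$
They satisfy $4\alpha_k\le\rho_k$. We use the same $\tau$-mixing coefficient as BGS:
$$
\tau(\mathcal M_0,\xi_A)=\Big\|\sup_{f}\big|\mathbb E(f(\xi_A)\mid\mathcal M_0)-\mathbb Ef(\xi_A)\big|\Big\|_1,\qquad
\tau_k=\sup_A\frac{\tau(\mathcal M_0,\xi_A)}{|A|}.
$$
Here $f$ ranges over functions that are 1-Lipschitz for $|\cdot|_1$, and $A$ over nonempty finite subsets of $[k,\infty)$. The sequence $\tau_k$ is nonincreasing, and the series is *$\tau$-mixing* if $\tau_k\to0$.

The comparison stated in Section 3.1 of BGS is
$$
\tau_k\le2\int_0^{2\alpha_k}Q(u)\,\mathrm du,\tag{1}
$$
where $Q$ is the upper tail quantile function of $|\xi_0|$. For a series with values in $[0,1]$, it would give $\tau_k\le4\alpha_k$. The bound is valid when $A$ is restricted to singletons; see Dedecker and Prieur (2004). Its analogue for $\beta$-mixing holds for all $A$, because the coupling of Berbee (1979) replaces the entire future at once. The results below show that (1) itself fails.

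## 3 Comparison of mixing rates

### 3.1 When does strong mixing imply τ-mixing?

We begin with a valid replacement for (1).

**Proposition 3.1.** *Put $\Lambda_k=\log(1/\alpha_k)$ for $k\ge1$.*

*(i) If $\xi_0$ takes at most $N\ge2$ values in $[0,1]$, then*
$$
\tau_k\le\frac{7k\log N}{\Lambda_k}.
$$

*(ii) If $\|\xi_0\|_q<\infty$ for some $q>1$, then for a constant $C_q$ depending only on $q$,*
$$
\tau_k\le C_q\|\xi_0\|_q\,\frac{k}{\Lambda_k}\log\Big(2+\frac{\Lambda_k}{k}\Big).
$$

Both bounds are read as zero when $\alpha_k=0$. They tend to zero only if $\alpha_k$ decreases faster than geometrically. The next result shows that this restriction cannot be removed.

**Theorem 3.1.** *For a sequence of positive numbers $(r_k)_{k\ge1}$, the following are equivalent:*

*(i) $\liminf_{k\to\infty}r_k^{1/k}=0$;*

*(ii) every stationary series with a finite moment of some order $q>1$ and $\alpha_k\le r_k$ for all $k$ is $\tau$-mixing;*

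*(iii) every stationary Markov chain on $[0,1]$ with $\rho_k\le r_k$ for all $k$ is $\tau$-mixing.*

The necessity of (i) comes from the following chain.

**Example 3.1.** Fix an integer $D\ge2$, and expand $x\in[0,1)$ in base $B=48D^4$ with digits $d_1,d_2,\dots$. For $j=2,\dots,D+1$, let $S_j(x)$ be the number with digits $d_j,d_{j+D},d_{j+2D},\dots$. Consider the stationary chain
$$
\xi_t=S_{J_t}(\xi_{t-1})
$$
with uniform marginal, where the $J_t$ are i.i.d. uniform on $\{2,\dots,D+1\}$. Then for every $k\ge1$,
$$
\rho_k=D^{-k/2}\qquad\text{and}\qquad\tau_k\ge\frac1{192D^4}.
$$

This is the familiar "environment seen from the walker" for a random descent through a tree with i.i.d. labels. Its leading digits are i.i.d. Once the past is known, however, the future is confined to a list of paths that is too short to approximate a typical path. Together with the example of Andrews (1984), this shows that neither of the classes of $\alpha$-mixing and $\tau$-mixing series contains the other.

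### 3.2 The cost of a polynomial rate

Above the threshold of Theorem 3.1, one might expect $\tau_k$ to become very small. Proposition 3.1 gives only a polynomial rate when $\alpha_k\le\exp(-k^\gamma)$. Our main result shows that this loss is real.

**Theorem 3.2.** *For every $\gamma>1$, there are constants $c>0$ and $k_0$, depending only on $\gamma$, with the following property. Let $\mathcal P_\gamma$ be the class of stationary $[0,1]$-valued series such that*
$$
\alpha_j\le\exp(-j^\gamma)\qquad\text{for all }j\ge k_0,
$$
*and let $\mathcal P_{\gamma,8}$ consist of its members that take at most eight values.*

*(i) For every $k\ge k_0$,*
$$
c\,k^{1-\gamma}\le\sup_{\mathcal P_{\gamma,8}}\tau_k\le15\,k^{1-\gamma}.
$$

*(ii) Uniformly over $\mathcal P_\gamma$, we have $\tau_k\lesssim k^{1-\gamma}\log(2+k)$. There is a single series in $\mathcal P_\gamma$ with $\tau_k=k^{1-\gamma+o(1)}$ as $k\to\infty$.*

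*Both statements remain true if $\alpha_j$ is replaced by $\rho_j$ in the definition of $\mathcal P_\gamma$.*

The extremal series consists of fair bits subject to parity constraints. About $k$ constraints cross a typical date, and each extends over about $k^\gamma$ dates. A gap of $j$ dates either destroys a constraint or leaves it masked by an inner product of at least $j^\gamma$ past and future bits. This keeps all correlations below $\exp(-j^\gamma)$. If the future is replaced by an independent copy, however, about $k$ observations must be changed to restore the constraints. The cost per observation is of order $k/k^\gamma$.

**Remark 3.1.** The extremal series in (i) depends on $k$, and it is $m$-dependent with $m\lesssim k$. Hence (1) fails even for finite-valued, finitely dependent series.

**Remark 3.2.** For finite-valued series, $\tau$-mixing implies the very weak Bernoulli property. The qualitative comparison for a fixed finite-valued series is therefore related to Question 4 in Bradley (2005), which we do not address. Theorem 3.1 concerns real-valued series, and Theorem 3.2 concerns rates.

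### 3.3 High-dimensional regressions

Consider the projection model of BGS, with covariates $x_t\in\mathbf R^p$ and errors satisfying $\mathbb E[u_tx_{t,j}]=0$. Part (i) of their Assumption 3.1 bounds $\|u_0\|_q$ and $\max_j\|x_{0,j}\|_r$, where $r>4$ and $\varsigma=qr/(q+r)>2$. Part (ii) requires, uniformly in $j,l\in[p]$,
$$
\tau_k(u_tx_{t,j})\lesssim k^{-a}\qquad\text{and}\qquad\tau_k(x_{t,j}x_{t,l})\lesssim k^{-b},\tag{2}
$$
with $a>(\varsigma-1)/(\varsigma-2)$ and $b>(r-2)/(r-4)$.

**Corollary 3.1.** *Fix $a,b,\gamma>0$. Consider stationary data $(u_t,x_t)$ that satisfy these moment conditions and have $\alpha_k\le\exp(-k^\gamma)$ for all $k$ beyond a fixed lag.*

*(i) If $\gamma>1+\max\{a,b\}$, then (2) holds.*

*(ii) If $\gamma<1+\max\{a,b\}$, then (2) fails for some bounded data of this kind with $p=1$.*

The admissible exponents satisfy $a,b>1$. Consequently, no $\gamma\le2$ guarantees the assumption, however many moments are available.

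**Remark 3.3.** The corollary limits the scope of the assumption, and it does not contradict the oracle inequalities. Their proof uses dependence only through bounds for scalar sums. For $\alpha$-mixing data, such bounds are available directly from the Fuk–Nagaev inequality in Rio (2017), Theorem 6.2. The $\beta$-mixing examples in BGS are also unaffected.

## 4 Conclusion

Strong mixing and $\tau$-mixing are different restrictions on a time series. A strong mixing rate implies $\tau$-mixing exactly when it is superexponential along a subsequence, and the polynomial rate $k^{-a}$ costs a strong mixing rate of about $\exp(-k^{a+1})$. Results proved under $\tau$-mixing therefore need a separate argument for strongly mixing data. One gap remains: we have not determined whether the logarithm in Theorem 3.2 (ii) is needed for real-valued series.

# APPENDIX

## A.1 Auxiliary results

Two bounds follow directly from the definition of $\tau$. If a vector $\xi_A^*$ is independent of $\mathcal M_0$, then
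$$
\tau(\mathcal M_0,\xi_A)\le2\,\mathbb E|\xi_A-\xi^*_A|_1.\tag{A.1}
$$
Next, write $\xi_-=(\xi_t)_{t\le0}$, and let $\xi'$ be an independent copy of the series. If $F$ is bounded, measurable, and 1-Lipschitz in its second argument, then
$$
\tau(\mathcal M_0,\xi_A)\ge|\mathbb EF(\xi_-,\xi_A)-\mathbb EF(\xi_-,\xi'_A)|.\tag{A.2}
$$
It suffices to define $F$ on the support of $\xi_A$, since Lipschitz functions extend with the same constant.

We also use two classical facts.

*Tensorization* (Csáki and Fischer; see Bradley, 2005, Section 5). Suppose that the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent. Then the maximal correlation between $\bigvee_i\mathcal A_i$ and $\bigvee_i\mathcal B_i$ is the supremum over $i$ of the maximal correlations between $\mathcal A_i$ and $\mathcal B_i$.

*Lindsey's inequality* (see Chor and Goldreich, 1988). If $v,v'$ are independent and uniform on $\mathbf F_2^r$, then
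$$
\big|\mathbb E[f(v)g(v')(-1)^{v\cdot v'}]\big|\le2^{-r/2}\|f(v)\|_2\|g(v')\|_2.\tag{A.3}
$$
This holds because the matrix with entries $2^{-r/2}(-1)^{v\cdot v'}$ is orthogonal.

**Lemma A.1.** *Let $\eta_t=\varphi(\xi_t)$ take at most $N$ values in an interval of length $d$. Then for all integers $k\ge1$ and $m\ge0$,*
$$
\tau_k\le2\Big\{\frac{k}{k+m}\|\xi_0\|_1+\|\xi_0-\eta_0\|_1+dN^m\alpha_k\Big\}.
$$

*Proof.* Fix a finite $A\subset[k,\infty)$. Split $\mathbf Z$ periodically into runs of $m$ kept dates and $k$ discarded dates. For at least one of the $k+m$ phases, at most $k|A|/(k+m)$ dates of $A$ are discarded. Let $A_1,A_2,\dots$ be the nonempty intersections of $A$ with the kept runs, in increasing order, and put $\mathcal F_i=\mathcal M_0\vee\sigma(\eta_{A_1},\dots,\eta_{A_{i-1}})$.

For every event $E\in\sigma(\eta_{A_i})$, we have $\mathbb E|\Pr(E\mid\mathcal F_i)-\Pr(E)|\le2\alpha_k$. Summing over at most $N^m$ atoms, the expected total variation distance between the conditional and unconditional laws of $\eta_{A_i}$ is at most $N^m\alpha_k$.

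Take uniform variables $\omega_i$, independent of each other and of the series. A maximal coupling given $\mathcal F_i$, randomized by $\omega_i$, yields $\eta^*_{A_i}$ that is independent of $\mathcal F_i\vee\sigma(\omega_1,\dots,\omega_{i-1})$ and satisfies $\Pr(\eta^*_{A_i}\ne\eta_{A_i})\le N^m\alpha_k$. The earlier starred vectors are measurable for this $\sigma$-algebra, so the starred vectors are jointly independent of $\mathcal M_0$. Put $\eta_t^*=0$ on discarded dates and apply (A.1). ∎

The next lemma is a two-sided version of the random convolutional construction of tree codes; cf. Schulman (1996).

**Lemma A.2.** *For every $K\ge1$, there is a $K$-dimensional subspace $\mathcal Z\subset(\mathbf F_2^8)^{2K}$ with the following property. Let $z=(z_1,\dots,z_{2K})\in\mathcal Z$ be nonzero, with first and last nonzero entries at $i_0$ and $i_1$. Then $i_1-i_0\ge K-1$, and for every $h\in[K]$, each of the lists*
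$$
z_{i_0},\dots,z_{i_0+h-1}\qquad\text{and}\qquad z_{i_1-h+1},\dots,z_{i_1}
$$
*has at least $h/2$ nonzero entries.*

*Proof.* Let $\Gamma(X)=\sum_{l=0}^{K-1}\Gamma_lX^l$ have independent uniform coefficients in $\mathbf F_2^8$. Let $\mathcal Z$ consist of the coefficient sequences of $w(X)\Gamma(X)$, padded with zeros, where $w\in\mathbf F_2[X]$ has degree less than $K$.

If $w(0)=1$, the first $h\le K$ coefficients of $w\Gamma$ are independent and uniform. More than half of them vanish with probability at most $2^h2^{-4h}$. They depend on $w$ only through $h-1$ further coefficients. A union bound over these coefficients and over $h$ gives a failure probability of at most $\sum_{h\ge1}2^{h-1}2^{-3h}=1/6$. The same bound holds for the reversed polynomials, so some $\Gamma$ has both properties.

The case $h=1$ gives $\Gamma_0\ne0$ and $\Gamma_{K-1}\ne0$. Hence $w\mapsto w\Gamma$ is injective and $i_1-i_0\ge K-1$. A general nonzero $w$ reduces to the case $w(0)=1$ after division by a power of $X$. ∎

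**Lemma A.3.** *Let $p_c(t)\ge0$, where $c$ ranges over a finite set and $t$ over a finite interval. Suppose that $\sum_cp_c(t)\le1$ for every $t$. Then there are disjoint sets $U'_c\subset\{t:p_c(t)>0\}$ such that $U_c'$ meets every interval $I$ with $\sum_{t\in I}p_c(t)\ge4$.*

*Proof.* For each $c$, cut the interval from left to right into windows of $p_c$-mass in $[1,2)$ and a final remainder of mass less than one. Join each window to its points with $p_c(t)>0$.

If a family of windows has neighbor set $V$, its cardinality is at most $\sum_{t\in V}\sum_cp_c(t)\le|V|$. By Hall's theorem, the windows have distinct representatives. Let $U'_c$ collect the representatives of the windows of $c$. An interval containing no window of $c$ meets at most two pieces, so its $p_c$-mass is less than four. ∎

## A.2 Proofs of main results

### Proof of Proposition 3.1

If $\alpha_k=0$, then $\tau_k=0$. Otherwise write $\Lambda=\Lambda_k$. In both parts we apply Lemma A.1 with $m=\lfloor\Lambda/(2\log N)\rfloor$, so that $k+m\ge\Lambda/(2\log N)$ and $N^m\alpha_k\le e^{-\Lambda/2}$.

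For (i), take $\eta=\xi$ and $d=1$. Since $e^{-\Lambda/2}\le2/(e\Lambda)$,
$$
\tau_k\le\frac{4k\log N}{\Lambda}+\frac4{e\Lambda}\le\frac{7k\log N}{\Lambda}.
$$

For (ii), normalize $\|\xi_0\|_q=1$. Since $\tau_k\le2$, we may assume $\delta=k/\Lambda\le1/2$. If $|\xi_t|\le\delta^{-1/(q-1)}$, let $\eta_t$ be $\xi_t$ rounded toward zero to a multiple of $\delta$. Otherwise put $\eta_t=0$. Then $\|\xi_0-\eta_0\|_1\le2\delta$, and we may take $d=N=3\delta^{-q/(q-1)}$. Therefore
$$
\tau_k\le4\delta\log N+4\delta+2Ne^{-\Lambda/2}.
$$
Since $N\le3\Lambda^{q/(q-1)}$, the last term is at most a constant depending on $q$ times $1/\Lambda\le\delta$. ∎

### Proof of Theorem 3.1

Under (i), a series as in (ii) has $\Lambda_k/k\to\infty$ along a subsequence. Proposition 3.1 and the monotonicity of $\tau_k$ give (ii). Clearly (ii) implies (iii).

If (i) fails, then $\inf_kr_k^{1/k}>0$, so some $D$ satisfies $D^{-k/2}\le r_k$ for all $k$. It remains to verify Example 3.1.

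For uniform $x$, the numbers $S_2(x),\dots,S_{D+1}(x)$ use disjoint sets of digits, so they are independent and uniform. Thus the uniform law is invariant. The transition operator $Pf=D^{-1}\sum_jf\circ S_j$ satisfies $\|Pf\|_2=D^{-1/2}\|f\|_2$ for every centered $f$. By the Markov property, $\rho_k=D^{-k/2}$.

Put $\phi_j(l)=j+(l-1)D$. The leading digit of $\xi_t$ is the digit of $\xi_0$ with index $\phi_{J_1}\circ\dots\circ\phi_{J_t}(1)$. Each $\phi_j$ is strictly increasing and $\phi_j(1)>1$, so these indices increase strictly with $t$. Hence the leading digits are i.i.d. uniform on $B$ values.

Take $A=[k,2k-1]$. The vector $\xi_A$ belongs to a set $\mathcal S(\xi_0)$ of at most $D^{2k}$ points. Let $F(\xi_-,y)$ be the $\ell_1$ distance from $y\in[0,1]^k$ to $\mathcal S(\xi_0)$, so that $F(\xi_-,\xi_A)=0$.

Fix a point $y$. If $|\xi'_A-y|_1\le k/(2B)$, then at least $k/2$ coordinates of $\xi'_A$ are within $1/B$ of those of $y$. Each such coordinate has at most three possible leading digits. This event therefore has probability at most
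$$
2^k(3/B)^{k/2}=2^{-k}D^{-2k}.
$$
By a union bound over $\mathcal S(\xi_0)$, we have $F(\xi_-,\xi'_A)>k/(2B)$ with probability at least $1/2$. Now (A.2) gives $\tau_k\ge1/(4B)$. ∎

### Proof of Theorem 3.2

The upper bounds follow from Proposition 3.1, since $7\log8<15$ and $x\mapsto x^{-1}\log(2+x)$ is decreasing. As $\alpha_j\le\rho_j$, it suffices to prove the lower bounds for series with $\rho_j\le\exp(-j^\gamma)$ for all $j\ge k_0$.

Fix $k$, and put
$$
K=32k,\qquad H=2^{16},\qquad d_0=(32H)^\gamma.
$$
Let $\ell$ be the smallest multiple of 16 such that
$$
\ell\ge\Big(\frac{32H\gamma}{\gamma-1}\Big)^{\gamma}(2K)^{\gamma-1},
$$
and put $n=2K\ell$. Then $128\le\ell\lesssim k^{\gamma-1}$.

**Step 1: a law on $\mathbf F_2^{3n}$.** For $i\in[2K]$, define
$$
I_i=((i-1)\ell,i\ell],\qquad I_i'=I_i+2n,\qquad T_i=((i-1)\ell,2n+i\ell].
$$
Thus $I_i$ and $I_i'$ are the first and last $\ell$ positions of $T_i$. For $t\in T_i$, let
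$$
d_i(t)=\min\{t-(i-1)\ell,\ 2n+i\ell+1-t\}.
$$
A *class* is a pair $c=(i,e)\in[2K]\times[8]$. Put $p_c(t)=H(d_i(t)+d_0)^{-1/\gamma}$ for even $t\in T_i$, and $p_c(t)=0$ otherwise. For fixed $t$, each of the two distances defining $d_i(t)$ runs through a progression with step $\ell$ as $i$ varies. Hence
$$
\sum_cp_c(t)\le16H\Big\{d_0^{-1/\gamma}+\sum_{h=1}^{2K}(h\ell)^{-1/\gamma}\Big\}
\le16H\Big\{d_0^{-1/\gamma}+\frac{\gamma}{\gamma-1}\,\frac{(2K)^{1-1/\gamma}}{\ell^{1/\gamma}}\Big\}\le1.
$$
Lemma A.3 assigns to the classes disjoint sets $U'_c\subset T_i$ of even positions.

The class $c=(i,e)$ also receives the positions congruent to $2e-1$ modulo 16 in $I_i\cup I_i'$. Add the first and the last of these to $U_c'$, and call the result $U_c$, the set of *linear positions* of $c$. Match the remaining $\ell/16-1\ge\ell/32$ positions in $I_i$ with those in $I_i'$, in any way, to obtain a set of *pairs* $\Pi_c$.

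Different classes use disjoint positions. The leftmost and rightmost positions of every class are linear, and they lie in $(0,n]$ and $(2n,3n]$, respectively.

For $x\in\mathbf F_2^{3n}$, define $Y(x)\in\mathbf F_2^{16K}$ by
$$
Y_c(x)=\sum_{t\in U_c}x_t+\sum_{(s,t)\in\Pi_c}x_sx_t.
$$
Changing one bit of $x$ changes at most one coordinate of $Y(x)$. Take $\mathcal Z$ from Lemma A.2, and identify each $z\in\mathcal Z$ with the set of classes at which it equals one. Let $\mu$ be the uniform law on $\{x:Y(x)\in\mathcal Z^\perp\}$.

Every class has a linear position, so $Y(x)$ is uniform when $x$ is. Therefore $\mu$ has density
$$
\sum_{z\in\mathcal Z}\chi_z,\qquad\chi_z(x)=(-1)^{z\cdot Y(x)},
$$
with respect to the uniform law. We denote expectation under the uniform law by $\mathbb E_0$.

For an initial or final interval $V$ of $(0,3n]$, let $\mathcal Z_V$ be the subspace of those $z\in\mathcal Z$ whose classes all lie within $V$. Any other $z$ has a linear position outside $V$, and averaging over that bit annihilates $\chi_z$. So the marginal of $\mu$ on $V$ has density
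$$
\sum_{z\in\mathcal Z_V}\chi_z\in\{0,|\mathcal Z_V|\}.\tag{A.4}
$$
In particular, the marginals on $(0,2n]$ and on $(n,3n]$ are uniform.

**Step 2: constraints that survive a gap.** Split $(0,3n]$ into nonempty intervals
$$
L=(0,t_0],\qquad G=(t_0,t_1],\qquad R=(t_1,3n],\qquad|G|=j-1.
$$
Say that a class *survives* if $U_c\cap G=\emptyset$. Since its extreme positions are linear, a surviving class lies within $L$, or lies within $R$, or has linear positions in both. In the last case we say that it *straddles* $G$.

Let $\mathcal Z^*$ be the subspace of those $z\in\mathcal Z$ whose classes all survive. Let $r(z)$ count the pairs of the classes in $z$ that have one member in $L$ and the other in $R$. We claim that if $k_0$ is large enough, depending only on $\gamma$, then for $j\ge k_0$,
$$
r(z)\ge6j^\gamma\qquad\text{for all }z\in\mathcal Z^*\setminus(\mathcal Z_L+\mathcal Z_R).\tag{A.5}
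$$

Every class meets both $(0,n]$ and $(2n,3n]$, so there cannot be one class within $L$ and another within $R$. Hence any $z$ as in (A.5) contains a straddling class $c=(i,e)$. Then $G\subset T_i$, and $G$ has $p_c$-mass less than four. As $G$ contains at least $(j-2)/2$ even positions,
$$
\max_{t\in G}d_i(t)+d_0>\big(H(j-2)/8\big)^\gamma\ge2^{13}(j-2)^\gamma.
$$
The function $d_i$ varies by less than $j$ on $G$. Thus, for $j\ge k_0$,
$$
\min_{t\in G}d_i(t)\ge2^{12}j^\gamma+1.\tag{A.6}
$$
Since $d_i\le3n$, this forces $j<n$. So either $t_1\le2n$ or $t_0\ge n$.

Suppose that $t_1\le2n$, so that the right member of every pair is in $R$. Let $i_0\le i$ index the first nonzero entry of $z$, and put $\Delta=t_0-(i_0-1)\ell$. Then $2^{12}j^\gamma\le\Delta\le4K\ell$. Let $h=\lfloor\Delta/\ell\rfloor$.

- If $h=0$, a class of $z$ with first index $i_0$ has at least $\Delta/16-2$ pairs with left member in $L$.
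- If $h\ge1$, the $\min\{h,K\}\ge h/4$ intervals $I_{i_0},I_{i_0+1},\dots$ lie in $L$. By Lemma A.2, at least $h/8$ of them correspond to nonzero entries of $z$. This gives at least $h\ell/256\ge\Delta/512$ pairs with left member in $L$.

In both cases, $r(z)\ge\Delta/512-2\ge6j^\gamma$. If instead $t_0\ge n$, the left member of every pair is in $L$. The same count then applies from the right, with the last nonzero entry $i_1$ and $\Delta=2n+i_1\ell-t_1$. This proves (A.5).

**Step 3: correlation across a gap.** We show that for $j\ge k_0$, the maximal correlation between $x_L$ and $x_R$ under $\mu$ is at most $\exp(-j^\gamma)$.

Let $f(x_L)$ and $g(x_R)$ have mean zero and variance one under $\mu$. Set them to zero outside the supports of the two marginals. By (A.4), $\mathbb E_0f^2=1/|\mathcal Z_L|$ and $\mathbb E_0g^2=1/|\mathcal Z_R|$. In the expansion
$$
\mathbb E_\mu[fg]=\sum_{z\in\mathcal Z}\mathbb E_0[fg\chi_z],
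$$
the terms with $z\notin\mathcal Z^*$ vanish, because they involve a linear position in $G$. The terms with $z\in\mathcal Z_L+\mathcal Z_R$ sum to $\mathbb E_\mu f\,\mathbb E_\mu g=0$.

For the remaining terms, write
$$
f=\sum_Sf_S\,(-1)^{\sum_{t\in S}x_t},
$$
where $S$ ranges over sets of linear positions in $L$ and $f_S$ depends only on the other bits in $L$. Expand $g$ in the same way, and put $U_z=\bigcup_{c\in z}U_c$. Averaging $fg\chi_z$ over the linear positions leaves only $f_{U_z\cap L}$, $g_{U_z\cap R}$, and the quadratic part of $\chi_z$.

Now condition on all bits except those in the $r(z)$ pairs that join $L$ to $R$. Inequality (A.3), the Cauchy–Schwarz inequality, and (A.5) give
$$
|\mathbb E_0[fg\chi_z]|\le2^{-3j^\gamma}\big(\mathbb E_0f_{U_z\cap L}^2\big)^{1/2}\big(\mathbb E_0g_{U_z\cap R}^2\big)^{1/2}.
$$
On $\mathcal Z^*$, the linear map $z\mapsto U_z\cap L$ has kernel $\mathcal Z_R$, and $z\mapsto U_z\cap R$ has kernel $\mathcal Z_L$. Summing over $z$, the Cauchy–Schwarz inequality and Parseval's identity yield
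$$
|\mathbb E_\mu[fg]|\le2^{-3j^\gamma}\big(|\mathcal Z_R|\,\mathbb E_0f^2\big)^{1/2}\big(|\mathcal Z_L|\,\mathbb E_0g^2\big)^{1/2}=2^{-3j^\gamma}\le\exp(-j^\gamma).
$$
If $2^{12}j^\gamma\ge3n$, then (A.6) rules out straddling classes, and the correlation is zero.

**Step 4: a stationary series.** Let $(\zeta_t)_{t\in\mathbf Z}$ be i.i.d. Bernoulli variables with mean $1/n$. Call $s\in\mathbf Z$ *active* if
$$
\zeta_{s+n+1}=1,\qquad\zeta_{s+n+2}=\dots=\zeta_{s+2n}=0.
$$
Active points are at least $n$ apart.

We fill an array of bits with three rows and with columns indexed by $\mathbf Z$. For each active $s$, draw an independent block $x\sim\mu$. For $\nu\in[3]$ and $t\in((\nu-1)n,\nu n]$, write $x_t$ in row $\nu$ and column $s+t$. Different blocks occupy disjoint cells. Fill all other cells with independent fair bits. Let $\xi_t$ be the integer whose binary digits form column $t$, divided by seven. This series is stationary and takes eight values in $[0,1]$. By (A.4), each row on its own consists of i.i.d. fair bits.

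Fix $j\ge k_0$, and let $f\in L_2(\mathcal M_0)$ and $g\in L_2(\mathcal N_j)$. Given $\zeta$, the blocks and the remaining cells are independent. Step 3 and tensorization imply
$$
|\mathrm{Cov}(f,g\mid\zeta)|\le\exp(-j^\gamma)\,\mathrm{Var}(f\mid\zeta)^{1/2}\,\mathrm{Var}(g\mid\zeta)^{1/2}.
$$

By (A.4), the part of block $s$ in columns $t\le0$ is uniform unless $s+2n<0$. In that case, whether $s$ is active is determined by $(\zeta_t)_{t\le0}$. Hence $\mathbb E(f\mid\zeta)$ depends only on $(\zeta_t)_{t\le0}$. Similarly, the part of block $s$ in columns $t\ge j$ is uniform unless $s+n\ge j$, so $\mathbb E(g\mid\zeta)$ depends only on $(\zeta_t)_{t\ge j}$.

The two conditional means are therefore independent, and $\mathrm{Cov}(f,g)=\mathbb E\,\mathrm{Cov}(f,g\mid\zeta)$. The Cauchy–Schwarz inequality gives
$$
\rho_j\le\exp(-j^\gamma)\qquad\text{for all }j\ge k_0.
$$
The same argument gives $\rho_j=0$ when $2^{12}j^\gamma\ge3n$, which justifies Remark 3.1.

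**Step 5: the lower bound on $\tau_k$.** Let $A=[k,2n]$ and $\mathcal S=[k-2n,-n]$. At most one point of $\mathcal S$ is active, so the probability that one is active equals
$$
(n-k+1)\,n^{-1}(1-1/n)^{n-1}\ge1/4.
$$
For $s\in\mathcal S$, a past $w$, and a vector $y$ of values on $A$, read a word in $\mathbf F_2^{3n}$ from the cells that block $s$ would occupy. Use zeros in the missing columns $1,\dots,k-1$. Let $Y^s(w,y)$ be the value of $Y$ at this word. With $\mathrm{dist}$ denoting Hamming distance, put
$$
F(w,y)=\max_{s\in\mathcal S}\big(2k-\mathrm{dist}(Y^s(w,y),\mathcal Z^\perp)\big)_+.
$$
Block $s$ uses at most one cell in each column. Changing one coordinate of $y$ thus changes $F$ by at most one, and $F/7$ is 1-Lipschitz for $|\cdot|_1$.

If $s$ is active, then $Y^s(\xi_-,\xi_A)$ is within distance $k-1$ of $\mathcal Z^\perp$. Consequently,
$$
\mathbb EF(\xi_-,\xi_A)\ge k/4.\tag{A.7}
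$$

Now consider $Y^s=Y^s(\xi_-,\xi_A')$ and a nonzero $z\in\mathcal Z$. By Lemma A.2, the classes of $z$ have at least $(K/2)(\ell/32)\ge2K$ pairs. Their left members form a vector $v$ of bits from row one of $\xi_-$. Their right members form a vector $v'$ of bits from row three of $\xi'_A$. These vectors are independent and uniform.

The sum $z\cdot Y^s$ equals $v\cdot v'$ plus a function of $\xi_-$ plus a function of $\xi'_A$. Conditioning on $(v,v')$ and using (A.3), we get $|\mathbb E(-1)^{z\cdot Y^s}|\le2^{-K}$. Hence, for every $\theta\in\mathbf F_2^{16K}$,
$$
\Pr(Y^s\in\theta+\mathcal Z^\perp)=2^{-K}\sum_{z\in\mathcal Z}(-1)^{z\cdot\theta}\,\mathbb E(-1)^{z\cdot Y^s}\le2^{1-K}.
$$
Since $16K=512k$, there are at most $(256e)^{2k}\le2^{19k}$ vectors $\theta$ of weight at most $2k$. A union bound over these vectors and over $s$ gives
$$
\mathbb EF(\xi_-,\xi'_A)\le2k\cdot n\,2^{1-13k}\le k/8.\tag{A.8}
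$$
The last inequality holds for $k\ge k_0$, after enlarging $k_0$, because $n\lesssim k^\gamma$.

Combining (A.2), (A.7), and (A.8) with $|A|\le2n$ and $n=64k\ell$,
$$
\tau_k\ge\frac{k}{112\,n}=\frac1{7168\,\ell}\ge c\,k^{1-\gamma}.
$$
This proves (i).

**Step 6: a single series.** Put $k_i=2^{i^2}$. For the indices $i\ge1$ with $k_i\ge k_0$, let $\xi^{(i)}$ be independent series constructed as above with $k=k_i$, and define
$$
\xi_t=\sum_i16^{-i}\cdot7\xi_t^{(i)}\in[0,1].
$$
By tensorization, $\rho_j\le\exp(-j^\gamma)$ for all $j\ge k_0$.

The $i$-th base-16 digit of $\xi_t$ is $7\xi_t^{(i)}\in\{0,\dots,7\}$. If two numbers with such digits differ in the $i$-th digit, they are at least $16^{-i}/2$ apart. Apply the function $F$ of Step 5 to the $i$-th digits and multiply it by $16^{-i}/2$. The result is 1-Lipschitz, so (A.2), (A.7), and (A.8) give
$$
\tau_{k_i}\ge c\,16^{-i}k_i^{1-\gamma}.
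$$
For $k_{i-1}<k\le k_i$, we have $16^i=k^{o(1)}$ and $k_i=k^{1+o(1)}$. Therefore $\tau_k\ge\tau_{k_i}\ge k^{1-\gamma-o(1)}$. Together with the upper bound, this proves (ii). ∎

### Proof of Corollary 3.1

By Hölder's inequality, the products in (2) have uniformly bounded moments of orders $\varsigma>2$ and $r/2>2$. Their strong mixing coefficients do not exceed those of $(u_t,x_t)$. Proposition 3.1 bounds their $\tau$-mixing coefficients by a constant times $k^{1-\gamma}\log(2+k)$, which proves (i).

For (ii), choose $\gamma'$ with $\max\{\gamma,1\}<\gamma'<1+\max\{a,b\}$, and let $\xi$ be the series of Theorem 3.2 (ii) for $\gamma'$. Put
$$
x_t=(1+\xi_t)^{1/2},\qquad u_t=(\xi_t-\mathbb E\xi_t)/x_t.
$$
These data are bounded, satisfy $\mathbb E[u_tx_t]=0$, and have the required strong mixing rate. Both $u_tx_t$ and $x_t^2$ are translates of $\xi_t$, so both have $\tau_k=k^{1-\gamma'+o(1)}$. Since $\gamma'-1<\max\{a,b\}$, at least one of the bounds in (2) fails. ∎
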